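# Optimal Relative Loss Bounds for Multidimensional Regression Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kivinen and Warmuth bounded the loss of on-line generalized linear regression by $K+2\sqrt{KbcR}+4bcR$. Here $K$ bounds the loss of a fixed model, $R$ bounds its divergence from the initial model, and $b$ and $c$ measure the curvature of the parameterization and transfer functions. We determine the best possible dimension-free bound of this kind, for convex losses and arbitrary sets of outcomes. It is described by a condition on a single trial, and an implicit update attains it. For the identity and softmax parameterizations, no algorithm does better asymptotically, even by a constant factor. It follows that $c$ can be replaced by an explicit constant that is optimal and may be arbitrarily smaller. For multiclass logistic regression we obtain the bound $e^\gamma K+bR/(2\gamma)$ for every $\gamma>0$ and any number of classes. This makes the bound sublinear in $R$, with a sharp constant.

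**Keywords:** on-line prediction, relative loss bounds, minimax loss, implicit updates, logistic regression

## 1. Introduction

In on-line regression, a learner receives an input $x_t\in\mathcal X\subseteq\mathbf R^n$ at each trial $t=1,\dots,T$. It makes a prediction and then sees an outcome $y_t$ from a known set $\mathcal Y$. We write $\mathrm{Loss}(A,S)$ for the total loss of an algorithm $A$ on the resulting trial sequence $S$.

The learner is compared with fixed models that predict $\phi(\Omega x_t)$. Here $\Omega$ is a $k\times n$ weight matrix, and the *transfer function* $\phi$ is the gradient of a convex, twice continuously differentiable potential $P_\phi$. The *matching loss* of $\phi$ is

$$L_\phi(\phi(a),\phi(\hat a))=\Delta_\phi(\hat a,a)=P_\phi(\hat a)-P_\phi(a)-(\hat a-a)\cdot\phi(a).$$

The weights are represented as $\Omega=\psi(\Theta)$, where the *parameterization function* $\psi=\nabla P_\psi$ is another such gradient, applied to each row. Its divergence $\Delta_\psi$, summed over the rows, measures how far apart two models are. The identity parameterization leads to gradient descent. The softmax function $\sigma_i(\theta)=e^{\theta_i}/\sum_je^{\theta_j}$ leads to the exponentiated gradient algorithm.

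Let

$$b\ge\sup_{\theta,\;x\in\mathcal X}x^{\mathrm T}\mathrm D\psi(\theta)x,\qquad c_\phi=\sup_{y,\hat y}\frac{\|y-\hat y\|^2}{2L_\phi(y,\hat y)},\tag{1}$$

where the norm is Euclidean and $y,\hat y$ run over the closure of the range of $\phi$. Kivinen and Warmuth (2001, Theorem 3) proved that their general additive algorithm GA can achieve

$$\mathrm{Loss}(\mathrm{GA},S)\le2\,\mathrm{Loss}(\psi(\Theta^*),S)+4bc_\phi\Delta_\psi(\Theta_1,\Theta^*)\tag{2}$$

for all $\Theta^*$, where $\Theta_1$ is the initial parameter matrix. Given bounds $K\ge\mathrm{Loss}(\psi(\Theta^*),S)$ and $R\ge\Delta_\psi(\Theta_1,\Theta^*)$, it can achieve

$$\mathrm{Loss}(\mathrm{GA},S)\le\mathrm{Loss}(\psi(\Theta^*),S)+2\sqrt{Kbc_\phi R}+4bc_\phi R.\tag{3}$$

We ask which pairs of coefficients can replace $(2,4bc_\phi)$ in (2), and which function of $K$ and $R$ can replace the right-hand side of (3). Theorem 3 below answers both questions for general convex losses. Its upper bounds hold for every $\psi$. Its lower bounds hold against all algorithms, for both standard parameterizations, from the standard initial weights. Theorem 4 evaluates the answer for matching losses and gives three improvements.

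* In (2) and (3), $c_\phi$ can be replaced by a constant $c_{\mathcal Y}\le c_\phi$, and by nothing smaller in (3). The ratio $c_\phi/c_{\mathcal Y}$ can be arbitrarily large, or infinite.
* When all outcomes in the range of $\phi$ are allowed, the optimal bound is $(\sqrt K+\sqrt{bc_\phi R})^2$. In this case the only possible gain is to replace the 4 in (3) by 1.
* For multiclass logistic regression with class labels, the coefficients $(e^\gamma,b/(2\gamma))$ are attainable for every $\gamma>0$. When $K\ge1$ and $bR/K\to\infty$, the minimax loss is asymptotic to $bR/(2\ln(bR/K))$.

For the square loss with one output, Cesa-Bianchi, Long, and Warmuth (1996) obtained the bound $(\sqrt K+\sqrt{bR})^2$ for gradient descent and proved it optimal. Kivinen and Warmuth (1997) obtained the corresponding upper bound for exponentiated gradient. Nonlinear transfer functions with one output were treated by Helmbold, Kivinen, and Warmuth (1999) and, for filtering, by Kivinen, Warmuth, and Hassibi (2006). Bounds like (3) are now standard for smooth convex losses (Srebro, Sridharan, & Tewari, 2010). Recent minimax results on small-loss bounds concern linear or convex optimization in general (Mayo, 2026; Sakaue, 2026), whereas we fix the loss function and seek its exact bound.

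For logistic regression, the additional loss can be made logarithmic in $T$ at the price of a factor $kn$ (Foster et al., 2018; see also Di Gennaro, Chakraborty, & Zhivotovskiy, 2026). Such bounds can be better than ours when $n$ is small. On separable binary data, the analysis of large learning rates by Wu et al. (2024) yields a logarithmic saving related to the one above.

The closest precedent for our characterization is due to Vovk (1998), who determined the attainable coefficients for competing with the best *single* one of $n$ experts. Reid et al. (2015) extended the sufficiency of his one-trial condition to general divergences on distributions over experts. Our upper bound combines this idea with the standard inequality for implicit updates (Kulis & Bartlett, 2010; Campolongo & Orabona, 2020). To our knowledge, the exact characterization for regression, the bound with the optimal constant $c_{\mathcal Y}$, and the sharp bound for logistic regression are new.

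Section 2 introduces the one-trial condition and its dual form. Section 3 gives the algorithm. Section 4 states and proves the loss bounds.

## 2. Loss functions and cost functions

We treat a prediction as a linear activation $\hat a\in\mathbf R^k$ and write $L_y(\hat a)$ for its loss on the outcome $y$. Each $L_y:\mathbf R^k\to[0,\infty)$ is assumed to be convex. We also make one nondegeneracy assumption. There are a subspace $N$ along which every $L_y$ is constant and a finite set $F\subseteq\mathcal Y$ such that

$$\max_{y\in F}L_y(a)\to\infty\quad\text{as }\|a\|\to\infty,\ a\in N^\perp.\tag{4}$$

*Example 1.* A matching loss has the form

$$L_y(a)=L_\phi(y,\phi(a))=P_\phi(a)-y\cdot a+P_\phi^*(y),\tag{5}$$

where $P_\phi^*$ is the convex conjugate and $\mathcal Y\subseteq\operatorname{dom}P_\phi^*$. Thus $\nabla L_y(a)=\phi(a)-y$. Like Kivinen and Warmuth, we assume that $L_\phi$ is well defined, so that $L_y(a)$ depends on $a$ only through $\phi(a)$.

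For matching losses we always assume that $\mathcal Y$ has at least two points, and that some convex combination $\bar y$ of its points lies in the relative interior of $\operatorname{dom}P_\phi^*$. This covers both the full range of $\phi$ and class labels for the softmax function.

The assumption implies (4), with $N$ the space of directions orthogonal to the affine hull of $\operatorname{dom}P_\phi^*$. Indeed, $P_\phi^*$ is bounded on a relative ball of some radius $r>0$ around $\bar y$. Hence $P_\phi(a)-\bar y\cdot a\ge r\|a\|-\text{const}$ on $N^\perp$.

We next measure the divergence needed to move an activation from $z$ to $a$. Let $\mathcal A\subseteq\mathbf R^k$ contain all the activations $\psi(\Theta)x$ with $x\in\mathcal X$. A *cost function* is a map $d:\mathcal A\times\mathcal A\to[0,\infty]$ with $d(z,z)=0$ and

$$d(\psi(\Theta)x,\psi(\Theta^*)x)\le\Delta_\psi(\Theta,\Theta^*)\quad\text{for all }\Theta,\Theta^*\text{ and }x\in\mathcal X.\tag{6}$$

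*Example 2.* For any $\psi$ with $b$ as in (1), we may take $\mathcal A=\mathbf R^k$ and the *quadratic cost*

$$d(z,a)=\frac{\|a-z\|^2}{2b}.$$

To check (6) for one row, put $f(s)=\Delta_\psi(\theta+sx,\theta^*)$. Then $f\ge0$ and $f''\le b$, so $f(0)\ge f'(0)^2/(2b)$. Moreover, $f'(0)=(\psi(\theta)-\psi(\theta^*))\cdot x$.

The *Euclidean family* consists of the problems, one for each $n$, in which $\psi$ is the identity and $\mathcal X=\{x:\|x\|^2\le b\}$. We equip it with the quadratic cost.

*Example 3.* In the *entropic family*, $\psi$ is the softmax function and $\mathcal X=[-1,1]^n$. Other input scales can be absorbed into the loss. We take $\mathcal A=[-1,1]^k$ and $d=\sum_jd_j$, where

$$d_j(z,a)=\frac{1+a_j}2\ln\frac{1+a_j}{1+z_j}+\frac{1-a_j}2\ln\frac{1-a_j}{1-z_j}.$$

Here $\Delta_\psi(\theta,\theta^*)$ is the relative entropy of $\sigma(\theta^*)$ with respect to $\sigma(\theta)$. So (6) is the data processing inequality for the channel that maps the index $i$ to a random sign with mean $x_i$.

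We call a pair $(p,q)$ of positive numbers *admissible* if for every $z\in\mathcal A$ there is a prediction $\chi(z)\in\mathbf R^k$ such that

$$L_y(\chi(z))\le pL_y(a)+q\,d(z,a)\quad\text{for all }y\in\mathcal Y,\ a\in\mathcal A.\tag{7}$$

For $K,R>0$ we define

$$V(K,R)=\inf\{pK+qR:(p,q)\text{ is admissible}\},$$

with $\inf\emptyset=\infty$. For the two costs above, neither definition involves $n$ or $T$.

The dual objects are *experiments*. An experiment consists of a center $z\in\mathcal A$ and a random pair $(y,a)\in\mathcal Y\times\mathcal A$ that takes finitely many values and satisfies $d(z,a)<\infty$. We attach three numbers to it:

$$h=\inf_{\hat a}\mathrm EL_y(\hat a),\qquad\kappa=\mathrm EL_y(a),\qquad\rho=\mathrm E\,d(z,a).$$

These are the least expected loss of a learner that has not seen $y$, the expected loss of the comparison model, and the expected cost of that model.

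**Proposition 1.** *A pair $(p,q)$ is admissible if and only if $h\le p\kappa+q\rho$ for every experiment.*

**Proof.** Averaging (7) gives necessity.

Conversely, suppose that no prediction satisfies (7) at some $z$. For each $(y,a)$ with $d(z,a)<\infty$, consider the convex function

$$f_{y,a}(\hat a)=L_y(\hat a)-pL_y(a)-q\,d(z,a)$$

on $N^\perp$. The closed sets $\{f_{y,a}\le0\}$ have empty intersection. By (4), those with $y\in F$ and $a=z$ have compact intersection. Hence finitely many of the functions, say $f_1,\dots,f_m$, have a positive maximum everywhere, and we may include the $f_{y,z}$ with $y\in F$ among them.

This maximum is continuous and tends to infinity, so it is at least some $\mu>0$. By the convex theorem of the alternative (Rockafellar, 1970, Theorem 21.1), some convex combination of the $f_i$ is at least $\mu$ everywhere. Its coefficients define an experiment with $h\ge p\kappa+q\rho+\mu$. □

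**Proposition 2.** *If $0\le v<V(K,R)$, there are finitely many experiments, indexed by $g$, and weights $w_g>0$ such that*

$$\sum_gw_g\kappa_g<K,\qquad\sum_gw_g\rho_g<R,\qquad\sum_gw_gh_g>v.\tag{8}$$

**Proof.** For $K',R'\ge0$, let $W(K',R')$ be the supremum of $\sum w_gh_g$ over finite weighted families with $\sum w_g\kappa_g\le K'$ and $\sum w_g\rho_g\le R'$. It suffices to show $W(K,R)\ge V(K,R)$, since shrinking the weights slightly makes the constraints strict. We may assume $W(K,R)<\infty$.

The function $W$ is nonnegative, nondecreasing, positively homogeneous and concave. It is therefore finite, and it has a supergradient $(p,q)\ge0$ at the interior point $(K,R)$. Homogeneity gives $W(K,R)=pK+qR$ and $W(K',R')\le pK'+qR'$ everywhere.

Every experiment then satisfies $h\le W(\kappa,\rho)\le p\kappa+q\rho$. By Proposition 1, $(p+\delta,q+\delta)$ is admissible for all $\delta>0$. Thus $V(K,R)\le W(K,R)$. □

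## 3. The implicit additive algorithm

Fix an admissible pair $(p,q)$ and a map $\chi$ satisfying (7). Figure 1 gives the algorithm, which we denote by IA.

> Start from $\Theta_1$ and set $\eta=p/q$. For $t=1,2,\dots$:
>
> 1. Receive $x_t$ and compute $z_t=\psi(\Theta_t)x_t$.
> 2. Predict with the activation $\chi(z_t)$.
> 3. Receive $y_t$ and set
> $$\Theta_{t+1}=\Theta_t-\alpha_tx_t^{\mathrm T},\quad\text{where }\alpha_t\in\eta\,\partial L_{y_t}\big(\psi(\Theta_{t+1})x_t\big).\tag{9}$$

*Figure 1.* The implicit additive algorithm.

The vector $\alpha_t$ exists and solves a convex problem in $k$ variables; see Appendix A. For a matching loss, (9) is equation (22) of Kivinen and Warmuth (2001), of which their GA update is an approximation.

The update minimizes $pL_{y_t}(\psi(\Theta)x_t)+q\Delta_\psi(\Theta_t,\Theta)$ over $\Theta$. The minimum value is the loss that the learner can afford if the outcome is $y_t$. Condition (7) asks for one prediction that is affordable whatever the outcome. This prediction need not be $z_t$, and that freedom is what allows us to replace $c_\phi$ by $c_{\mathcal Y}$.

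Computing $\chi(z_t)$ is a convex feasibility problem in $k$ variables, with one constraint for each outcome. Parts (ii) and (iii) of Theorem 4 give explicit solutions.

## 4. Relative loss bounds

We first state the results, then discuss them, and finally give the proofs.

Consider the problem of dimension $n$ in the Euclidean or the entropic family. Let $M_n(K,R)$ be the infimum, over all prediction algorithms, of the worst-case total loss on those sequences $S$ for which some $\Theta^*$ satisfies

$$\mathrm{Loss}(\psi(\Theta^*),S)\le K,\qquad\Delta_\psi(0,\Theta^*)\le R.$$

The algorithm may know $K$ and $R$, and it need not maintain a weight matrix. The best dimension-free bound is $M(K,R)=\sup_nM_n(K,R)$.

We call the losses *symmetric* if permuting the coordinates of the argument maps the collection $\{L_y\}$ to itself. This is automatic when $k=1$.

**Theorem 3.** *Let the losses be convex and satisfy* (4).

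(i) *For any $\psi$ and any cost function, let $(p,q)$ be admissible. Then for all $\Theta_1$, $S$ and $\Theta^*$,*

$$\mathrm{Loss}(\mathrm{IA},S)\le p\,\mathrm{Loss}(\psi(\Theta^*),S)+q\,\Delta_\psi(\Theta_1,\Theta^*).\tag{10}$$

(ii) *In both the Euclidean and the entropic family, for all $K,R>0$,*

$$M(K,R)\le V(K,R)=\lim_{s\to\infty}\frac{M(sK,sR)}s.$$

*Moreover, suppose that for each $n$ some algorithm satisfies* (10) *with $\Theta_1=0$, up to an additive constant independent of $n$. Then $(p,q)$ is admissible.*

(iii) *In the entropic family with symmetric losses, for all $K>0$,*

$$\lim_{n\to\infty}\frac{M_n(K\ln n,\infty)}{\ln n}=V(K,k).$$

Part (ii) shows that $V$ is the smallest dimension-free bound that, like (3), is homogeneous of degree one in $(K,R)$. Part (iii) concerns comparison with all weight matrices whose rows are probability vectors. It shows that the usual estimate $R\le k\ln n$ loses nothing asymptotically.

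For a matching loss, define

$$c_{\mathcal Y}=\sup\frac{\mathrm E\|y-\mathrm Ey\|^2}{2\inf_a\mathrm EL_y(a)},\tag{11}$$

where the supremum is over nonconstant random outcomes $y\in\mathcal Y$ with finitely many values. By (1), $2c_\phi\mathrm EL_y(a)\ge\mathrm E\|y-\phi(a)\|^2\ge\mathrm E\|y-\mathrm Ey\|^2$. Hence $c_{\mathcal Y}\le c_\phi$.

**Theorem 4.** *Consider a matching loss and the quadratic cost, so that each admissible pair gives* (10) *for every $\psi$.*

(i) *If $c_{\mathcal Y}<\infty$, then $(p,\;bc_{\mathcal Y}p^2/(p-1))$ is admissible for every $p>1$. Consequently* IA *achieves* (2) *and* (3) *with $c_{\mathcal Y}$ in place of $c_\phi$. Whether or not $c_{\mathcal Y}$ is finite,*

$$\lim_{K/R\to\infty}\frac{V(K,R)-K}{\sqrt{KbR}}=2\sqrt{c_{\mathcal Y}}.$$

(ii) *Suppose $\mathcal Y$ contains the range of $\phi$. Then $(p,q)$ is admissible if and only if $1/p+bc_\phi/q\le1$, and one may take $\chi(z)=z$. Hence*

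$$V(K,R)=\big(\sqrt K+\sqrt{bc_\phi R}\big)^2.$$

*The same holds for the entropic cost, with $b=1$, if the largest eigenvalue of $\mathrm D\phi(z)$ is maximized at $z=0$.*

(iii) *Suppose $\phi=\sigma$ and $\mathcal Y=\{e_1,\dots,e_k\}$ with $k\ge2$. Then $c_{\mathcal Y}=1/(4\ln2)$. For every $\gamma>0$, the pair $(e^\gamma,b/(2\gamma))$ is admissible, so*

$$\mathrm{Loss}(\mathrm{IA},S)\le e^\gamma\,\mathrm{Loss}(\psi(\Theta^*),S)+\frac b{2\gamma}\Delta_\psi(\Theta_1,\Theta^*).\tag{12}$$

*The predicted probability vector may be taken to be $\mathrm E\,\sigma(z_t+\sqrt\gamma\,G)$, where $G$ is standard Gaussian in $\mathbf R^k$. In the Euclidean family, for fixed $k$ and uniformly over $K\ge1$,*

$$M(K,R)=(1+o(1))\frac{bR}{2\ln(bR/K)}\quad\text{as }bR/K\to\infty.\tag{13}$$

Thus, in the Euclidean family, a dimension-free bound of the form $K+O(\sqrt{KR}+R)$ exists exactly when $c_{\mathcal Y}$ is finite. The next examples show the size of the gains.

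*Example 4.* For $k=1$, the constant $c_\phi$ is the maximum slope of $\phi$. With binary labels this slope can be irrelevant. Let $\varsigma(a)=1/(1+e^{-a})$, $\mathcal Y=\{0,1\}$ and

$$\phi(a)=\tfrac12\varsigma(a)+\tfrac12\varsigma(Z(a-\ln Z)),\qquad Z\ge1.$$

At $y=1$ and $a=\ln Z$ we have $|y-\phi(a)|\ge1/4$ and $L_y(a)\le1/Z$. So $c_\phi\ge Z/32$, even if $y$ is restricted to $\mathcal Y$ in (1). On the other hand, $L_y$ is at least half the logistic loss, whose constant (1) is $1/4$. Hence $c_{\mathcal Y}\le1/2$ for all $Z$.

For Poisson regression, $\phi(a)=e^a$ and $c_\phi=\infty$, so (3) gives nothing. If $\mathcal Y=[0,Y]$, then $c_{\mathcal Y}=Y$. This follows from $\inf_a\mathrm EL_y(a)=\mathrm EP_\phi^*(y)-P_\phi^*(\mathrm Ey)$ and $(P_\phi^*)''(y)=1/y$.

*Example 5.* For the softmax transfer function, $c_\phi=1/2$. Example 6 of Kivinen and Warmuth (2001) states the value $1/4$, but $\mathrm D\sigma(0)$ has the eigenvalue $1/2$ when $k=2$. With the corrected value, (3) bounds the total loss by $K+\sqrt{2KbR}+2bR$.

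With class labels, Theorem 4 lowers the square-root term to the optimal $\sqrt{KbR/\ln2}$. For small $K$, it also improves the order of the last term, by (13).

As an application, take the identity parameterization and $\|x_t\|\le1$. Suppose that, under a matrix $\Omega$ of unit Frobenius norm, the activation of the correct class always exceeds all the others by $\mu$. Using $\gamma=\ln(kT)$ and $\Theta^*=2\gamma\Omega/\mu$ in (12) bounds the total logarithmic loss by $1+\ln(kT)/\mu^2$.

We now turn to the proof of Theorem 3. The first lemma is the standard progress inequality for an implicit update.

**Lemma 5.** *Let $a_t^+=\psi(\Theta_{t+1})x_t$ and $a_t^*=\psi(\Theta^*)x_t$. The update* (9) *satisfies*

$$pL_{y_t}(a_t^+)+q\Delta_\psi(\Theta_t,\Theta_{t+1})\le pL_{y_t}(a_t^*)+q\Delta_\psi(\Theta_t,\Theta^*)-q\Delta_\psi(\Theta_{t+1},\Theta^*).$$

**Proof.** Expanding the divergences and using $\Theta_t-\Theta_{t+1}=\alpha_tx_t^{\mathrm T}$ gives

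$$\Delta_\psi(\Theta_t,\Theta^*)-\Delta_\psi(\Theta_{t+1},\Theta^*)=\Delta_\psi(\Theta_t,\Theta_{t+1})+\alpha_t\cdot(a_t^+-a_t^*).$$

The subgradient inequality gives $\alpha_t\cdot(a_t^+-a_t^*)\ge\eta(L_{y_t}(a_t^+)-L_{y_t}(a_t^*))$. Substitute this and multiply by $q$. □

For the lower bound we repeat the experiments of Proposition 2 many times. The comparison model has to pay for reaching their centers only once. In the entropic family we use the random covering argument of rate-distortion theory (Shannon, 1959), carried out by rejection sampling.

**Lemma 6.** *In either family, if $0\le v<V(K,R)$, then $M(sK,sR)\ge sv$ for all large $s$. In the entropic family with symmetric losses, if $0\le v<V(K,k)$, then $M_n(K\ln n,\infty)\ge v\ln n$ for all large $n$.*

**Proof.** Take experiments and weights satisfying (8). Assign $\lfloor sw_g\rfloor$ trials to experiment $g$. Let $g(t)$ be the experiment of trial $t$, and let $z^g$ be the center of experiment $g$. Draw the pairs $(y_t,a_t)$ independently from the respective experiments. The inputs will be independent of these draws. Below, "with high probability" means with probability tending to one as $s\to\infty$.

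*The learner's loss.* Let $\pi_0$ be the least positive probability of an outcome in any of the experiments. Truncate the learner's loss in each trial at $\max_gh_g/\pi_0$. Given the inputs and the earlier draws, the truncated loss at trial $t$ has mean at least $h_{g(t)}$. Indeed, either truncation has no effect, or one outcome alone contributes that much.

Chebyshev's inequality for bounded martingale differences now shows that the learner's total loss exceeds $sv$ with high probability, uniformly over learners. Also, by the law of large numbers,

$$\frac1s\sum_tL_{y_t}(a_t)\to\sum_gw_g\kappa_g<K,\qquad\frac1s\sum_td(z^{g(t)},a_t)\to\sum_gw_g\rho_g<R\tag{14}$$

in probability. It remains to construct the inputs and a comparison model.

*The Euclidean family.* Take orthonormal vectors $u_g$, one for each experiment, and $u'_t$, one for each trial. For a fixed $0<\delta<1$, put

$$x_t=\sqrt{b\delta}\,u_{g(t)}+\sqrt{b(1-\delta)}\,u'_t,\qquad\Theta^*=\sum_g\frac{z^gu_g^{\mathrm T}}{\sqrt{b\delta}}+\sum_t\frac{(a_t-z^{g(t)})u_t'^{\,\mathrm T}}{\sqrt{b(1-\delta)}}.$$

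Then $\|x_t\|^2=b$, $\Theta^*x_t=a_t$, and

$$\Delta_\psi(0,\Theta^*)=\sum_g\frac{\|z^g\|^2}{2b\delta}+\frac1{1-\delta}\sum_td(z^{g(t)},a_t).\tag{15}$$

The first sum does not depend on $s$. If $\delta$ is small enough, (14) shows that with high probability $\Theta^*$ has loss at most $sK$ and divergence at most $sR$.

*The entropic family.* Multiply all centers and activations in the experiments by a factor slightly below one. This leaves $h_g$ unchanged and changes $\kappa_g$ arbitrarily little. It does not increase $\rho_g$, because $d$ is jointly convex and $d(0,0)=0$. We may therefore assume that all these points lie in the open cube.

Write $\rho_{g,j}=\mathrm E\,d_j(z^g,a)$ in experiment $g$. Choose numbers $R_j>\sum_gw_g\rho_{g,j}$ with $\sum_jR_j<R$. Choose any dimensions $n=n(s)$ such that

$$ne^{-sR_j}\to\infty\quad\text{for all }j.\tag{16}$$

Let $P_j$ be the product distribution on $\{-1,1\}^T$ with means $z^{g(t)}_j$, and let $\bar P=\frac1k\sum_jP_j$. For $i=1,\dots,n$, draw the column $(x_{1,i},\dots,x_{T,i})$ independently from $\bar P$.

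For some fixed $\delta>0$, with high probability $\sum_td_j(z^{g(t)},a_t)\le s(R_j-\delta)$ for all $j$. Condition on draws $(y_t,a_t)$ with this property. Let $Q_j$ be the product distribution with means $a_{t,j}$. Under $Q_j$, the variable $\ln(Q_j/P_j)$ is a sum of $O(s)$ independent bounded terms, and its mean is $\sum_td_j(z^{g(t)},a_t)$. Hence the event $\{Q_j\le e^{sR_j}P_j\}$ has $Q_j$-probability $1-o(1)$.

Let $Q'_j$ be $Q_j$ conditioned on this event. For large $s$ we have $Q'_j\le2ke^{sR_j}\bar P$. The coordinate means of $Q'_j$ are $a_{t,j}+o(1)$, uniformly in $t$.

Now select each column $\xi$ for row $j$, independently, with probability

$$\frac{Q'_j(\xi)}{2ke^{sR_j}\bar P(\xi)}.$$

Each index is selected with overall probability $e^{-sR_j}/(2k)$. Given the selected indices, the selected columns are independent with distribution $Q'_j$. By (16), with high probability their number $n_j$ is at least $ne^{-sR_j}/(4k)$, which tends to infinity.

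Let row $j$ of $\Omega^*$ be uniform on the indices selected for it. The total relative entropy of the rows with respect to the uniform distribution is

$$\sum_j\ln(n/n_j)\le s\sum_jR_j+k\ln(4k)<sR$$

for large $s$. Further, $(\Omega^*x_t)_j$ is an average of $n_j$ independent signs with mean $a_{t,j}+o(1)$. So $\mathrm E\|\Omega^*x_t-a_t\|=o(1)$, uniformly in $t$.

Only finitely many functions $L_y$ occur, and they are Lipschitz on the cube. By Markov's inequality and (14), $\mathrm{Loss}(\Omega^*,S)<sK$ with high probability. Mixing each row with a sufficiently small multiple of the uniform distribution puts $\Omega^*$ in the range of $\psi$ and preserves both bounds.

In either family, then, every learner loses more than $sv$ on some permitted sequence.

*Symmetric losses.* Take $R=k$ and $s=\ln n$. Replace each experiment by its $k!$ coordinate permutations, sharing its weight equally among them. This preserves (8) and makes $\sum_gw_g\rho_{g,j}$ the same for all $j$. We can therefore choose every $R_j<1$, and then (16) holds for the given $n$. □

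**Proof of Theorem 3.** By (7) and (6),

$$L_{y_t}(\chi(z_t))\le pL_{y_t}(a_t^+)+q\Delta_\psi(\Theta_t,\Theta_{t+1}).$$

Apply Lemma 5, sum over $t$, and drop the final nonpositive term. This proves (i), and hence $M\le V$. Since $V$ is homogeneous, Lemma 6 gives the limit in (ii). It also gives (iii), because $\Delta_\psi(0,\Theta^*)\le k\ln n$ always holds in the entropic family.

Finally, suppose that (10) is attainable up to an additive constant. The limit in (ii) gives $V(K,R)\le pK+qR$ for all $K,R>0$. By Proposition 1, every experiment satisfies

$$h\le V(\kappa+\delta,\rho+\delta)\le p(\kappa+\delta)+q(\rho+\delta)$$

for all $\delta>0$. Let $\delta\to0$ and use Proposition 1 again. □

The bound for logistic regression rests on the next inequality. Its proof follows the method of Li and Yau (1986), who integrate a differential inequality for the heat equation along a path. The term $L_y(a-\gamma y)$ is known as the softmax-margin loss (Gimpel & Smith, 2010). Gaussian averages of the softmax function have also served as predictions in dimension-dependent algorithms (Jézéquel, Gaillard, & Rudi, 2021).

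**Lemma 7.** *Let $y=e_j$ and $L_y(a)=-\ln\sigma_j(a)$. For all $z,a\in\mathbf R^k$ and $\gamma>0$,*

$$-\ln\mathrm E\,\sigma_j(z+\sqrt\gamma\,G)\le L_y(a-\gamma y)+\frac{\|z-a\|^2}{4\gamma}\le e^\gamma L_y(a)+\frac{\|z-a\|^2}{4\gamma}.$$

**Proof.** Put $U(\tau,z)=-\ln\mathrm E\,\sigma_j(z+\sqrt\tau\,G)$. Direct differentiation gives

$$\nabla\sigma_j=\sigma_j\,(y-\sigma),\qquad\sum_i\partial_i^2\sigma_j=2\sigma_j\,(\|\sigma\|^2-y\cdot\sigma).$$

All derivatives of $\sigma$ are bounded, so we may differentiate under the expectation.

Let $\tilde{\mathrm E}$ denote expectation over $G$ reweighted in proportion to $\sigma_j(z+\sqrt\tau\,G)$, with $\sigma$ evaluated at the same point. Write $m=\tilde{\mathrm E}\sigma$. Then $\nabla U=m-y$. The heat equation and Jensen's inequality give

$$\partial_\tau U=\tilde{\mathrm E}(y\cdot\sigma-\|\sigma\|^2)\le y\cdot m-\|m\|^2=-y\cdot\nabla U-\|\nabla U\|^2.$$

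Let $w=(z-a)/\gamma$. The path $z(\tau)=a-\gamma y+\tau(y+w)$ runs from $a-\gamma y$ to $z$ as $\tau$ runs from $0$ to $\gamma$. Along it,

$$\frac{\mathrm d}{\mathrm d\tau}U(\tau,z(\tau))\le w\cdot\nabla U-\|\nabla U\|^2\le\frac{\|w\|^2}4.$$

Since $U(0,\cdot)=L_y$, integration gives the first inequality.

For the second, put $r=\sum_{i\ne j}e^{a_i-a_j}$. Bernoulli's inequality gives $L_y(a-\gamma y)=\ln(1+e^\gamma r)\le e^\gamma\ln(1+r)=e^\gamma L_y(a)$. □

**Proof of Theorem 4.**

*Part* (i). Consider any experiment. Write $\bar y=\mathrm Ey$, $\bar a=\mathrm Ea$ and $\nu=\mathrm E\|y-\bar y\|^2$, so that $\nu\le2c_{\mathcal Y}h$. By (5), Jensen's inequality and the Cauchy–Schwarz inequality,

$$h-\kappa\le\mathrm EL_y(\bar a)-\mathrm EL_y(a)\le\mathrm E\,(y-\bar y)\cdot(a-z)\le\sqrt{2b\rho\nu}\le2\sqrt{bc_{\mathcal Y}\rho h}.$$

The last expression is at most $\frac{p-1}ph+\frac p{p-1}bc_{\mathcal Y}\rho$. Rearranging gives $h\le p\kappa+\frac{p^2}{p-1}bc_{\mathcal Y}\rho$, so Proposition 1 proves admissibility.

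The choice $p=2$ gives (2). For (3), put $C=bc_{\mathcal Y}R$ and $p=1+\sqrt{C/(K+C)}$. Then

$$(p-1)K+qR=2\sqrt{C(K+C)}+2C\le2\sqrt{KC}+4C.$$

This also bounds the limit from above.

For the lower bound, fix a distribution as in (11). Mix it with a small amount of the distribution from Example 1 whose mean lies in the relative interior of $\operatorname{dom}P_\phi^*$. As the amount tends to zero, the lower limit of $\nu/h$ is at least its original value, because $\nu$ is continuous and $h$ is upper semicontinuous in the probabilities.

We may therefore assume that $\mathrm EL_y$ attains its minimum at some $z$, where $\phi(z)=\bar y$. We then have $h>0$, since otherwise $z$ would minimize each $L_y$ in the support and force $y=\phi(z)$.

Use the center $z$ and the activations $a=z+\varepsilon(y-\bar y)$. As $\varepsilon\to0$,

$$\kappa=h-\varepsilon\nu+o(\varepsilon),\qquad\rho=\frac{\varepsilon^2\nu}{2b}.$$

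Fix $0<\delta<1$ and take $\varepsilon=(1-\delta)\sqrt{2bRh/(K\nu)}$. For large $K/R$ we have $(K/\kappa)\rho\le R$, so Proposition 1 gives $V(K,R)\ge Kh/\kappa$. Thus

$$V(K,R)-K\ge(1-\delta-o(1))\,2\sqrt{KbR\,\frac{\nu}{2h}}.$$

Let $\delta\to0$ and take the supremum over distributions.

*Part* (ii). By (1), $\|\nabla L_y\|^2\le2c_\phi L_y$, so $\sqrt{L_y}$ is Lipschitz with constant $\sqrt{c_\phi/2}$. For $p>1$ this gives

$$L_y(z)\le\Big(\sqrt{L_y(a)}+\sqrt{c_\phi/2}\,\|z-a\|\Big)^2\le pL_y(a)+\frac p{p-1}bc_\phi\,d(z,a),$$

which proves sufficiency.

Conversely, let $(p,q)$ be admissible. Taking $y=\phi(z)$ and $a=z$ in (7) shows that $\chi(z)$ minimizes $L_{\phi(z)}$. Hence $\phi(\chi(z))=\phi(z)$, and so $L_y(\chi(z))=L_y(z)$ for all $y$.

Let $u$ be a unit eigenvector of $\mathrm D\phi(z)$ with eigenvalue $\lambda>0$. Put $y=\phi(z+\varepsilon u)$ and $a=z+\beta\varepsilon u$ in (7), divide by $\varepsilon^2/2$, and let $\varepsilon\to0$. We obtain

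$$\lambda\le p\lambda(1-\beta)^2+q\beta^2/b.$$

Minimizing over $\beta$ gives $1/p+b\lambda/q\le1$.

The supremum $\lambda^*$ of these eigenvalues is at least $c_\phi$, because a nonnegative function with Hessian at most $\lambda^*I$ satisfies $\|\nabla L_y\|^2\le2\lambda^*L_y$. This proves necessity. Minimizing $pK+qR$ gives the formula for $V$.

For the entropic cost, sufficiency follows from Pinsker's inequality $d(z,a)\ge\|a-z\|^2/2$. Necessity follows from the same argument at $z=0$, where $d(0,a)=\|a\|^2/2+o(\|a\|^2)$.

*Part* (iii). If the label has distribution $\pi$, the ratio in (11) is $(1-\|\pi\|^2)/(2H(\pi))$, where $H$ is the entropy in nats. Every probability vector satisfies $H(\pi)\ge2\ln2\,(1-\|\pi\|^2)$ (Harremoës & Topsøe, 2001), and equality holds for two equally likely labels. Hence $c_{\mathcal Y}=1/(4\ln2)$.

Let $\chi(z)$ be the componentwise logarithm of the probability vector $\mathrm E\,\sigma(z+\sqrt\gamma\,G)$. Lemma 7 is then exactly (7) for the pair $(e^\gamma,b/(2\gamma))$. This proves (12).

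For (13), put $B=bR$ and $\Lambda=\ln(B/K)$. The choice $\gamma=\Lambda-2\ln\Lambda$ gives

$$M(K,R)\le\frac B{\Lambda^2}+\frac B{2\gamma}=(1+o(1))\frac B{2\Lambda}.$$

For the lower bound, fix $0<\delta<1/2$ and set

$$m=\left\lfloor\frac{(1-2\delta)B}{4\Lambda^2}\right\rfloor,\qquad T=m\lceil e^{2\Lambda}\rceil.$$

Since $K\ge1$, we have $B\ge e^\Lambda$, and so $m\to\infty$. Use the Euclidean inputs of Lemma 6 with the single center $z=(0,-3\Lambda,\dots,-3\Lambda)$. Consider the label sequences that have class 2 in exactly $m$ trials and class 1 in the others. Take $a_t=z$ for class 1 and $a_t=z+2\Lambda(e_2-e_1)$ for class 2.

For large $\Lambda$, the comparison model has loss at most

$$Tke^{-3\Lambda}+mke^{-\Lambda}\le3mke^{-\Lambda}\le\frac{3kK}{4\Lambda^2}\le K.$$

By (15), its divergence satisfies

$$b\,\Delta_\psi(0,\Theta^*)\le\frac{9k\Lambda^2}{2\delta}+\frac{4m\Lambda^2}{1-\delta}\le\delta B+(1-\delta)B=bR.$$

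The inputs are the same for all these sequences. The probabilities that a learner assigns to the sequences therefore sum to at most one. On one of them it loses at least

$$\ln\binom Tm\ge m\ln\frac Tm\ge2\Lambda m=(1-2\delta-o(1))\frac B{2\Lambda}.$$

Let $\delta\to0$. □

We close with a remark on tuning. As in (3), the best pair $(p,q)$ depends on $K/R$. For the softmax transfer function, this ratio need not be known. Run copies of IA for a countable dense set of admissible pairs $(p_i,q_i)$, with positive prior weights $\omega_i$ summing to one. Average their predicted probability vectors with weights proportional to $\omega_i\exp(-\text{loss of copy }i\text{ so far})$.

Since $\exp(-L_\sigma(y,\hat y))$ is concave in $\hat y$, the usual telescoping of the total weight bounds the loss of this average by

$$\inf_i\Big(p_i\,\mathrm{Loss}(\psi(\Theta^*),S)+q_i\,\Delta_\psi(\Theta_1,\Theta^*)+\ln(1/\omega_i)\Big).$$

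Hence a single prediction rule has loss at most $sV(K,R)+o(s)$ under the bounds $(sK,sR)$, simultaneously for all $K,R>0$. We do not claim such a rule for general losses.

## Appendix A: Existence of the implicit update

Fix $\Theta$, $x$ and $y$. Let $\theta_j$ be the rows of $\Theta$, and put $f=\eta L_y$. Consider

$$J(\alpha)=\sum_{j=1}^kP_\psi(\theta_j-\alpha_jx)+f^*(\alpha),\qquad\alpha\in\mathbf R^k.$$

The first term is convex and differentiable, so it is bounded below by an affine function. The conjugate $f^*$ is proper and lower semicontinuous. It grows faster than linearly, because $f^*(\alpha)\ge r\|\alpha\|-\max_{\|a\|\le r}f(a)$ for every $r>0$. Therefore $J$ has a minimizer $\alpha$.

The gradient of the first term is $-\psi(\Theta-\alpha x^{\mathrm T})x$. Optimality thus gives $\psi(\Theta-\alpha x^{\mathrm T})x\in\partial f^*(\alpha)$. Equivalently, $\alpha\in\partial f(\psi(\Theta-\alpha x^{\mathrm T})x)$, which is (9).
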